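# Spectrum and optimal learning curve of the quantum Fisher kernel with random alternating layered circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum Fisher kernel (QFK) of Suzuki, Kawaguchi and Yamamoto avoids the vanishing similarity issue on alternating layered ansatzes. We determine how much this allows one to learn. The ansatz is a ring of independent $m$-qubit 2-design blocks, with $L$ layers and $r$ parameters per layer, and the target is drawn from the Gaussian process of the kernel. The answers are set by the butterfly velocity $v=(2^m-1)/(2^m+1)$.

For pure product initial states on $n$ qubits and $L\le 2^{n/2}$, we prove that the $j$-th eigenvalue of the QFK is $\Theta(r/j)$. We also prove that, with $M$ examples per parameter, the best possible learner explains a fraction
$$\frac{\log_2M-\log_2\log_2M+O(1)}{mvL}$$
of the target's variance. Both laws hold for $j/r$ and $M$ between $2^m$ and $2^{c\min(L,n/m)}$, where $c>0$ depends only on $m$. No initial state improves the leading term, and a polynomial-time classical learner attains the curve. We also give a circuit of a different geometry in which every term of the QFK has inverse-polynomial variance, yet explaining any fixed fraction takes $\exp(n^{\Omega(1)})$ examples.

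## Introduction

Quantum kernel methods compare data through circuits that depend on the data [1]. For expressive circuits the fidelity-based kernel concentrates exponentially in the number of qubits, which makes it costly to estimate and poor at generalizing [2–4].

Suzuki, Kawaguchi and Yamamoto [5] introduced the quantum Fisher kernel to avoid this. Let the $i$-th parameter of a circuit enter through a rotation $e^{-i\theta_iB_i/2}$ with $B_i$ a single-qubit Pauli operator, and let $U_{1:i}(x)$ be the circuit up to that gate. The version they analyze, based on the anti-symmetric logarithmic derivative, is
$$k=\sum_{i=1}^pk_i,\qquad k_i(x,x')=\tfrac12\mathrm{Tr}\big[\rho_0\{\tilde B_{x,i},\tilde B_{x',i}\}\big],\qquad \tilde B_{x,i}=U_{1:i}^\dagger(x)B_iU_{1:i}(x). \tag{1}$$
For an alternating layered ansatz (ALA) with 2-design blocks and a product initial state, they bound the variance of $k_i$ from below independently of the number of qubits. They observe that the early layers keep the variance of $k$ large even in a deep circuit. They study expressivity numerically on up to three qubits, and suggest that the kernel's performance may be related to information scrambling.

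The variance gives only the sum of the squared eigenvalues of the kernel, whereas generalization depends on the whole spectrum. Spectra have been studied for fidelity-based and projected kernels [3,6,7], and Xu et al. [8] compare numerical learning curves of quantum kernels with Sollich's approximations [9]. Later work extends the variance analysis to projected kernels [10] and realizes the QFK as an embedding kernel [11]; see the review [12]. We know of no earlier determination of the spectrum or the learning curve of the QFK.

In this work we obtain both for an ALA on a ring with independent 2-design blocks, with targets drawn from the kernel's own Gaussian process. Our lower bounds on the number of examples hold for every learner and every initial state, so they cannot be avoided by changing the kernel used for training. Product states attain them to leading order. The exponent is the butterfly velocity times the block size, which makes the suggested link with scrambling quantitative.

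Several ingredients are known. The Markov chain on Pauli strings is standard [13], and the motion of the ends of a string was worked out in Refs. [14–16]. The basic spectral bound on learning curves is due to Micchelli and Wahba [17]. That a high-rank part of a kernel acts as a regularizer is familiar from Refs. [18,19]. Our contribution is to convert the motion of the ends into eigenvalue estimates, and to sum these over all layers with an error that does not grow with the depth.

## Results

### Setting

The ALA has $L$ layers of $\kappa\ge2$ blocks on a ring of $n=m\kappa$ qubits, with $m$ even. Each block acts on $m$ qubits, and consecutive layers are shifted by $m/2$. The parameters are fixed, and inputs are drawn independently from a data distribution. We use two assumptions.

**(A1)** The gates in distinct blocks are independent. Each block is a 2-design, and so is the part $\tilde W_i$ of a block up to the $i$-th rotation.

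**(A2)** Each layer has $r$ parameters, so $p=rL$. If a block has several parameters, the gates between any two of them form a 1-design independent of the earlier gates.

Assumption (A1) is the hypothesis of Ref. [5], with the independence used in its proof made explicit as in Ref. [10]. Both assumptions hold, for example, if each block is a uniformly random Clifford gate specified by its own coordinates of $x$, followed by one rotation. A *product state* means a tensor product of single-qubit pure states.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator of $k$, and put $S(J)=\mu_1+\dots+\mu_J$. The eigenvalues sum to $k(x,x)=p$.

Draw a target $f$ from the centered Gaussian process with covariance $k$. A learner receives $N$ noiseless classical examples $(x_a,f(x_a))$ and returns a function $\hat f$. It may use unlimited classical or quantum computation. The optimal *explained variance* is
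$$\mathcal V(N)=p-\inf_{\text{learners}}\mathbb E\big(\hat f(x)-f(x)\big)^2, \tag{2}$$
where $x$ is a fresh input. Minimum-norm interpolation with the exact kernel $k$ attains the infimum, so this also describes QFK regression itself. We define $\mathcal V_i(N)$ in the same way for the single term $k_i$, with $1$ in place of $p$.

Logarithms are to base 2 unless marked. All constants $c,C>0$, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $m$.

### Motivating example

We first show that the absence of vanishing similarity does not settle the number of examples. Take $n=2^L$ qubits labeled by $L$-bit strings. In the *hypercube circuit*, layer $d$ applies two-qubit blocks to the pairs whose labels differ only in bit $d$. The following is proved in Sec. II of the Supplementary Information (SI).

**Proposition 1.** *Let the hypercube circuit satisfy (A1) and (A2), and let $\rho_0$ be any state.*

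*(1) Every term satisfies $\mathrm{Var}[k_i]\ge n^{-4}/3$.*

*(2) For all $N\ge2$,*
$$\frac{\mathcal V(N)}p\le\frac{5\log(4\log N)}{3\log n}.$$

Thus no term vanishes exponentially, but explaining a fraction $\epsilon$ requires $\log N\ge n^{3\epsilon/5}/4$.

### Main results

We now turn to the ALA. Put
$$v=\frac{2^m-1}{2^m+1},\qquad \Lambda(M)=\frac{\log M-\log\log M}{mv},$$
and let $\Phi$ be the standard normal distribution function. A single term has a sharp threshold (SI Sec. III).

**Theorem 1.** *Let the ALA satisfy (A1), and let parameter $i$ lie in layer $d$, where $2\le d\le\kappa$. For $N\ge1$ put*
$$t=\frac{\log N-mvd}{m\sqrt{(1-v^2)d/2}}.$$

*(1) For every initial state, $\mathcal V_i(N)\le\Phi(t)+C(\log d)/\sqrt d$.*

*(2) For a product state, $\mathcal V_i(N)\ge\Phi(t)-C(\log d)/\sqrt d$.*

For two-qubit blocks the threshold is $2^{6d/5+O(\sqrt d)}$ examples. This is exponentially smaller than the dimension $4^d$ of the light cone.

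Next we consider the whole kernel. Call $M$ *admissible* if
$$2^m\le M\le2^{c_0\min(L,\kappa)},$$
where $c_0>0$ is a sufficiently small constant depending only on $m$. The layers combine to give a Zipf law (SI Sec. IV).

**Theorem 2.** *Let the ALA satisfy (A1) and (A2), let $L\le2^{n/2}$, and let $J/r$ be admissible.*

*(1) For every initial state, $S(J)\le r\Lambda(J/r)+Cr$.*

*(2) For a product state,*
$$S(J)=r\Lambda(J/r)+O(r),\qquad \mu_J=\Theta(r/J).$$

The learning curve is given by the same function (SI Sec. V).

**Theorem 3.** *Let the ALA satisfy (A1) and (A2), let $L\le2^{n/2}$, and put $M=N/p$.*

*(1) If $M$ is admissible, then for every initial state*
$$\frac{\mathcal V(N)}p\le\frac{\log M+C}{mvL}.$$

*(2) If $M$ is admissible and $\rho_0$ is a product state, then*
$$\frac{\mathcal V(N)}p=\frac{\log M-\log\log M+O(1)}{mvL}. \tag{3}$$
*Given descriptions of $\rho_0$ and of the gates for each input, a classical learner attains Eq. (3) with $N^{O(1)}$ arithmetic operations.*

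*(3) If $2\le L\le\kappa$, then for all $M\ge1$ and every initial state*
$$\frac{\mathcal V(N)}p\le\min\Big\{1,\frac{\log M}{mvL}\Big\}+\frac C{\sqrt L}.$$
*For a product state the reverse inequality holds with $-C$ in place of $C$.*

To leading order, each further layer's worth of explained variance costs a factor $2^{mv}$ in data. For product states and $L\le\kappa$, a fixed fraction $\epsilon\in(0,1)$ costs $2^{(\epsilon mv+o(1))L}$ examples per parameter as $L\to\infty$.

The Micchelli–Wahba bound $\mathcal V(N)\le S(N)$ does not suffice for Eq. (3), because it involves $N/r=LM$ instead of $M$. The deep layers account for the difference: they act as label noise on the shallow ones. The classical learner is a further instance of the connection between non-concentration and simulability discussed in Ref. [20].

### Expressivity comparison with the fidelity-based kernel

Under (A1), the fidelity-based kernel is nonnegative and its average over one argument is $2^{-n}$. By the Schur test, all its eigenvalues are at most $2^{-n}$.

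Now take a product state and a sufficiently large $L\le\kappa$. By Theorem 2, the normalized QFK $k/p$ has eigenvalues $\Theta(1/(Lj))$ for $2^mr\le j\le2^{c_0L}r$. This is optimal up to a constant factor. Indeed, the eigenvalues of any positive semidefinite kernel with unit diagonal sum to at most one. If they are at least $a/j$ throughout this range, summing gives $a=O(1/L)$.

## Conclusion

For independent 2-design blocks on a ring and product initial states, the QFK has a Zipf spectrum and a logarithmic learning curve over an exponentially long range. The slope is fixed by the speed of operator spreading. For targets drawn from the kernel's Gaussian process, neither another learner nor another initial state improves it.

The results do not cover encodings that correlate different blocks, such as the re-uploading circuits in the numerical part of Ref. [5]. They also leave room for faster learning of specially structured targets.

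---

# Supplementary Information

## I. Preliminaries

We write $D=2^m$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$.

### A. Bounds on the explained variance

Let $\psi$ purify $\rho_0$, with no ancilla if $\rho_0$ is pure. Regard its Hilbert space as a real space with inner product $(\xi,\eta)=\mathrm{Re}\langle\xi|\eta\rangle$. Ranks and traces of covariance operators refer to this real space.

Put $\phi_i(x)=\tilde B_{x,i}\psi$ and $\phi=\bigoplus_i\phi_i$. Each $\phi_i(x)$ is a unit vector, and $k(x,x')=(\phi(x),\phi(x'))$. Define
$$T=\mathbb E\,\phi\phi^\top,\qquad T_i=\mathbb E\,\phi_i\phi_i^\top.$$
The nonzero eigenvalues of $T$ are the nonzero $\mu_j$, and $\mathbb E\,k(x,x')^2=\|T\|_2^2$.

The number $S(J)$ is the maximum of $\mathrm{Tr}[\Pi T]$ over projectors of rank at most $J$. Hence, whenever $T=F+H$ with $F,H\succeq0$,
$$S(J)\le\mathrm{Tr}F+\min\{J\|H\|,\sqrt J\|H\|_2\}. \tag{S1}$$

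**Lemma 1.** *Let $M=N/p$.*

*(a) $\mathcal V(N)\le S(N)$.*

*(b) If $0\preceq A\preceq T$, then $\mathcal V(N)\ge\mathrm{Tr}A-(\operatorname{rank}A)/M$.*

*(c) Let $T=F+H$ with $F,H\succeq0$, and let $k''$ be the sum of $p''\ge p/2$ of the terms $k_i$. Then*
$$\mathcal V(N)\le\mathrm{Tr}F+4M\,\mathrm{Tr}[TH]+16M^2\|H\|\,\mathbb E\,k''(x,x')^2.$$

*Parts (a) and (b) also apply to a single term, with $p=1$.*

*Proof.* Write $f(x)=(g,\phi(x))$ with $g$ a standard Gaussian vector. Let $\Pi$ project onto the span of $\phi(x_1),\dots,\phi(x_N)$. Given the inputs, the labels determine $\Pi g$ and are independent of $(1-\Pi)g$. The posterior mean is therefore $(\Pi g,\phi(x))$, which is the minimum-norm interpolant. Thus
$$\mathcal V(N)=\mathbb E\,\mathrm{Tr}[\Pi T].$$
This proves (a), the bound of Ref. [17].

For (b), let $u_j$ be orthonormal eigenvectors of $T$ with $\mu_j>0$. The functions $e_j=\mu_j^{-1/2}(u_j,\phi)$ are orthonormal, and $f=\sum_jc_je_j$ with $\mathbb Ec_j^2=\mu_j$. Given $g$, the estimate
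$$\hat c_j=\frac1N\sum_af(x_a)e_j(x_a) \tag{S2}$$
is unbiased. Its mean squared error, averaged over $g$, is at most $\mathbb E[f^2e_j^2]/N=p/N$. So $\hat f=\sum_{j\in\mathcal J}\hat c_je_j$ explains at least $\sum_{j\in\mathcal J}(\mu_j-1/M)$. Take the first $\operatorname{rank}A$ indices and use $S(\operatorname{rank}A)\ge\mathrm{Tr}A$.

For (c), put $\Sigma=\sum_a\phi(x_a)\phi(x_a)^\top$, and let $\Pi_0$ be its spectral projector for $(0,p/4)$. Then $\Pi\preceq(4/p)\Sigma+\Pi_0$, so
$$\mathrm{Tr}[\Pi T]\le\mathrm{Tr}F+(4/p)\mathrm{Tr}[\Sigma H]+\|H\|\operatorname{rank}\Pi_0.$$
The middle term has mean $4M\,\mathrm{Tr}[TH]$.

Let $K\succeq K''$ be the Gram matrices of $k$ and $k''$. The nonzero eigenvalues of $\Sigma$ are those of $K$. Hence $\operatorname{rank}\Pi_0$ is at most the number of eigenvalues of $K''$ below $p/4$. Each of these differs from $p''$ by at least $p/4$, so
$$\operatorname{rank}\Pi_0\le(4/p)^2\|K''-p''\mathbb I\|_2^2.$$
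The matrix $K''-p''\mathbb I$ has zero diagonal, so the right side has mean at most $16M^2\,\mathbb E\,k''(x,x')^2$. ∎

### B. Reduction to random Pauli strings

For a probability law $u$ on Pauli strings, define
$$\sigma_u=\mathbb E_{P\sim u}(P\psi)(P\psi)^\top.$$
This operator is positive semidefinite and has trace one.

For parameter $i$ in layer $d$, consider the following chain. Start from $B_i$ and pass through layers $d,d-1,\dots,1$. On each block where the string is not the identity, replace it by an independent uniformly random non-identity string. Let $q_i$ be the law of the result.

**Lemma 2.** *Under (A1), $T_i=\sigma_{q_i}$ and $\mathbb Ek_i=0$. If (A2) also holds, then $T=\bigoplus_iT_i$.*

*Proof.* If $W$ is a 2-design on a block and $P\ne\mathbb I$, then
$$\mathbb E\,W^\dagger PW=0,\qquad \mathbb E\,(W^\dagger PW)^{\otimes2}=\frac1{D^2-1}\sum_{P'\ne\mathbb I}P'\otimes P'.$$
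The first identity gives $\mathbb E\tilde B_{x,i}=0$, and hence $\mathbb Ek_i=0$. Applying the second block by block gives $\mathbb E\tilde B_{x,i}^{\otimes2}=\sum_Pq_i(P)P\otimes P$. The real coefficients in $\tilde B_{x,i}=\sum_Pa_PP$ therefore satisfy $\mathbb Ea_Pa_{P'}=\delta_{PP'}q_i(P)$. This proves $T_i=\sigma_{q_i}$.

Let parameter $j$ come after $i$. If they lie in different blocks, average first over $\tilde W_j$. If they lie in the same block, average first over the gates between them. In either case $\tilde B_{x,i}$ stays fixed while $\tilde B_{x,j}$ averages to zero. Hence $\mathbb E\phi_i\phi_j^\top=0$. ∎

Let $\mathrm{Unif}_Q$ be the uniform law on all Pauli strings, including the identity, supported in a set $Q$ of qubits.

**Lemma 3.** *Suppose $u\le\gamma\,\mathrm{Unif}_Q$ and $u'\le\gamma'\,\mathrm{Unif}_{Q'}$ pointwise. For every initial state,*
$$\|\sigma_u\|\le\gamma2^{-|Q|},\qquad \mathrm{Tr}[\sigma_u\sigma_{u'}]\le\gamma\gamma'2^{-|Q\cup Q'|}.$$
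*For a product state, $\operatorname{rank}\sigma_u\le2^{|Q|+1}$.*

*Proof.* For a unit vector $\eta$, the Pauli twirl gives
$$\mathbb E_{P\sim\mathrm{Unif}_Q}|\langle\eta|P|\psi\rangle|^2=2^{-|Q|}\big\langle\eta\big|\,\mathbb I_Q\otimes\mathrm{Tr}_Q(|\psi\rangle\langle\psi|)\,\big|\eta\big\rangle\le2^{-|Q|}.$$
This proves the first bound.

Next, $\mathrm{Tr}[\sigma_u\sigma_{u'}]=\mathbb E(\mathrm{Re}\langle\psi|PP'|\psi\rangle)^2$. Replace both laws by the uniform ones, at the cost of a factor $\gamma\gamma'$. Up to a phase, $PP'$ then has law $\mathrm{Unif}_{Q\cup Q'}$, and the display with $\eta=\psi$ gives the second bound.

For a product state, all vectors $P\psi$ have the same tensor factor outside $Q$. They therefore lie in a space of real dimension $2^{|Q|+1}$. ∎

### C. The ends of the string in the ALA

For an interval $I$ of $|I|$ blocks in one layer, define a law $u_I$ under which the blocks are independent. End blocks are uniform among non-identity strings, interior blocks are uniform among all strings, and the other blocks carry the identity. This law is at most $(1-D^{-2})^{-2}\le2$ times the uniform law on $I$. Writing $\sigma_I=\sigma_{u_I}$, Lemma 3 gives
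$$\|\sigma_I\|\le2D^{-|I|},\qquad \mathrm{Tr}[\sigma_I\sigma_{I'}]\le4D^{-|I\cup I'|}, \tag{S3}$$
and, for product states,
$$\operatorname{rank}\sigma_I\le2D^{|I|}. \tag{S4}$$

Define a Markov chain of intervals $I_t$ on the infinite line, with widths $w_t=|I_t|$. It starts from a single block $I_1$, and at each step both ends move by half a block.

- If $w_t\ge2$, each end independently moves outward with probability $(1+v)/2$ and inward otherwise.
- If $w_t=1$, both ends move outward with probability $v$. Otherwise the block shifts left or right with equal probability.

This is the process of Refs. [14–16]. Put $\pi_d(I)=\Pr[I_d=I]$.

**Lemma 4.** *Assume (A1), and let parameter $i$ lie in layer $d$. If $d\le\kappa$, then*
$$T_i=\sum_I\pi_d(I)\sigma_I, \tag{S5}$$
*where $I$ runs over at most $d^2$ subintervals of the light cone of $d$ blocks. For every $d$,*
$$\|T_i\|\le2\,\mathbb ED^{-w_d}+2^{1-n}. \tag{S6}$$

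*Proof.* We show by induction that, given $I_1,\dots,I_t$, the string after $t$ layers has law $u_{I_t}$. This holds up to and including the first time the width reaches $\kappa$. It is clear for $t=1$.

Call a half-block a site; it carries $D$ Pauli strings. If $w_t\ge2$, the outer site of an end block is non-identity with probability $D(D-1)/(D^2-1)=(1+v)/2$. In that case the inner site is uniform, and otherwise the inner site is non-identity. If $w_t=1$, both sites are non-identity with probability $(D-1)^2/(D^2-1)=v$, and the two remaining cases are symmetric.

In all cases, given the positions of the outermost non-identity sites, the sites strictly between them are independent and uniform. The next layer resamples the blocks containing the outermost sites and preserves the uniform law on the blocks between. This completes the induction. Since $w_t\le t$, Eq. (S5) follows from Lemma 2.

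Once the width reaches $\kappa$, the conditional law is at most twice the uniform law on all $n$ qubits. Later layers preserve the uniform law, and hence this inequality. Lemma 3 and Eq. (S3) now give Eq. (S6). ∎

Let $y_t$ be the center of $I_t$, measured in blocks from the center of $I_1$. In both cases above the width has mean increment $v$. Therefore
$$X_t=\big(w_t-1-v(t-1),\ y_t\big)$$
is a martingale with bounded increments. The width changes by at most one per step, so the Azuma–Hoeffding inequality gives
$$\Pr\big[\pm(w_{s+t}-w_s-vt)\ge a\ \big|\ I_1,\dots,I_s\big]\le e^{-a^2/(2t)}\qquad(a\ge0). \tag{S7}$$
By the strong Markov property, this also holds when $s$ is a finite stopping time.

**Lemma 5.** *For integers $w\ge1$:*

*(a) $\sum_{d\ge1}\Pr[w_d\le w]=w/v+O(1)$ and $\sum_{d\ge1}\Pr[w_d=w]\le C$.*

*(b) $\sum_{d\ge1}\mathbb E\big[|X_d|^2\mathbf 1_{w_d=w}\big]\le Cw$.*

*(c) $\pi_d(I)\le C/d$ for all $d$ and $I$.*

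*(d) For $d\ge2$ and real $\ell$,*
$$\Pr[w_d\le\ell]=\Phi\Big(\frac{\ell-vd}{\sqrt{(1-v^2)d/2}}\Big)+O\Big(\frac{\log d}{\sqrt d}\Big).$$

*Proof.* (a) Let $\tau_w$ be the first time the width equals $w$. It has finite mean by Eq. (S7), and optional stopping gives $\mathbb E(\tau_w-1)=(w-1)/v$. The width is at most $w$ at all times before $\tau_{w+1}$. By Eq. (S7), the probability that the width has not increased $t$ steps after a stopping time is at most $e^{-v^2t/2}$. Summing over $t$ after $\tau_{w+1}$ proves the first claim, and summing after $\tau_w$ proves the second.

(b) Orthogonality of martingale increments gives $\mathbb E|X_{\tau_w}|^2\le C\,\mathbb E\tau_w\le Cw$. Also $|X_{\tau_w+t}|\le|X_{\tau_w}|+Ct$. Conditioning at $\tau_w$, the sum is at most
$$\sum_{t\ge0}e^{-v^2t/2}\,\mathbb E(|X_{\tau_w}|+Ct)^2\le Cw.$$

(c) We may assume $d\ge2$. Put $s=\lceil d/2\rceil$. By Eq. (S7), the probability that $w_t=1$ for some $t\ge s$ is at most $Ce^{-cd}$. Given $I_s$, each path that avoids width one has the same probability as it has for two independent biased walks. Each such walk ends at a prescribed point with probability at most $C/\sqrt d$. Hence $\pi_d(I)\le Ce^{-cd}+C/d$.

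(d) At widths at least two, the increment of the width has mean $v$ and variance $(1-v^2)/2$. Take independent copies of this increment and let the chain use them whenever $w_t\ge2$. Then $w_d-1$ differs from the sum of the first $d-1$ copies by at most $2\nu$, where $\nu$ counts the visits to width one. By Eq. (S7),
$$\Pr[\nu>s]\le\sum_{t>s}\Pr[w_t=1]\le Ce^{-cs}.$$
Take $s=C\log d$ and apply the Berry–Esseen theorem to the sum. ∎

## II. Proof of Proposition 1

Run the chain of Sec. I.B from layer $d$. After layers $d,\dots,t+1$, all qubits in the support agree in bit $t$, so they lie in distinct blocks of layer $t$. Of the 15 non-identity two-qubit strings, nine have weight two, and three are supported on each single qubit. The weight after $s$ layers is therefore a branching process $Z_s$ with $Z_0=1$. Each individual has two children with probability $3/5$ and one otherwise.

### A. Case (1): the variance

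The light cone contains $2^d$ qubits, and each of the $3\cdot2^d$ strings of weight one in it has probability $5^{-d}/3$. By Lemma 2,
$$\mathrm{Var}[k_i]=\sum_{P,P'}q_i(P)q_i(P')(P\psi,P'\psi)^2\ge\sum_Pq_i(P)^2\ge\tfrac13(2/25)^d\ge\tfrac13n^{-4}.$$

### B. Case (2): the explained variance

Given its support $Q$, the final string is uniform among the $3^{|Q|}$ strings with that support. Lemma 3 with $\gamma=(4/3)^{|Q|}$ bounds the norm of the corresponding operator by $(2/3)^{|Q|}$.

Put $z=\log N/\log(3/2)$, and let $\tau$ be the first time that $Z_\tau>z$. Split $T$ according to whether the weight is at most $z$. Lemma 1(a) and Eq. (S1) give
$$\mathcal V(N)\le r\sum_{d\ge1}\Pr[Z_d\le z]+N(2/3)^z=r(\mathbb E\tau-1)+1\le r\,\mathbb E\tau.$$
Since $\log(1+y)\ge y$ on $[0,1]$, the process $\log Z_s-3s/5$ is a submartingale. Since $Z_\tau\le2z$, stopping at $\min(\tau,s)$ and letting $s\to\infty$ gives $\mathbb E\tau\le\frac53\log(2z)$. The claim follows from $2z\le4\log N$ and $p=r\log n$. ∎

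## III. Proof of Theorem 1

For real $\ell$, let $F$ be the part of Eq. (S5) with $|I|\le\ell$. Then $\mathrm{Tr}F=\Pr[w_d\le\ell]$, and Eq. (S3) gives $\|T_i-F\|\le2D^{-\ell}$.

For case (1), take $\ell=\log_D(Nd)$. Lemma 1(a) and Eq. (S1) give
$$\mathcal V_i(N)\le\Pr[w_d\le\ell]+2/d.$$

For case (2), take $\ell=\log_D(N/d^3)$. By Eq. (S4), $\operatorname{rank}F\le2d^2D^\ell=2N/d$. Lemma 1(b) gives
$$\mathcal V_i(N)\ge\Pr[w_d\le\ell]-2/d.$$

In both cases $\ell=(\log N)/m+O(\log d)$, and Lemma 5(d) completes the proof. ∎

## IV. Proof of Theorem 2

### A. Splitting the covariance operator

Let $M$ be admissible and $L\le2^{n/2}$. Put $d_0=\lceil C_0\log M\rceil$, where $C_0\ge2/v$ is a large constant. Then choose $c_0\le1$ small enough that $2d_0\le\min(L,\kappa)$.

For an integer $1\le\ell\le\log M$, write
$$T=T^{\rm nar}+T^{\rm wide}+T^{\rm deep}.$$
The deep part consists of the $T_i$ in layers $d>d_0$. In the other layers, the narrow part contains the terms of Eq. (S5) with $|I|\le\ell$, and the wide part contains the rest. All three parts are positive semidefinite and block diagonal in $i$.

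**Lemma 6.** *For every initial state:*

*(a) $\mathrm{Tr}\,T^{\rm nar}=r\ell/v+O(r)$.*

*(b) $\|T^{\rm deep}\|\le C/M$ and $\|T^{\rm deep}\|_2^2\le\sum_i\|T_i^{\rm deep}\|\le Cr/M$.*

*(c) $\|T^{\rm wide}\|\le2D^{-\ell}$ and $\sum_i\|T_i^{\rm wide}\|\le CrD^{-\ell}$.*

*(d) $\|T^{\rm wide}\|_2^2\le CrD^{-\ell}/\ell$.*

*Proof.* (a) The trace equals $r\sum_{d\le d_0}\Pr[w_d\le\ell]$. For $d>d_0$ we have $\ell\le v(d-1)/2$, so Eq. (S7) gives $\sum_{d>d_0}\Pr[w_d\le\ell]\le C$. Now apply Lemma 5(a).

(b) Equations (S6) and (S7) give $\|T_i\|\le Ce^{-cd}+2^{1-n}$ in layer $d$. For large $C_0$ we have $e^{-cd_0}\le1/M$. Also $L2^{-n}\le2^{-n/2}\le2^{-\kappa}\le1/M$. Sum over the deep layers and use $\|T_i\|_2^2\le\|T_i\|\,\mathrm{Tr}T_i=\|T_i\|$.

(c) By Eq. (S3), $\|T_i^{\rm wide}\|\le2\sum_{w>\ell}D^{-w}\Pr[w_d=w]$. This gives the first bound. Summing over $d$ with Lemma 5(a) gives the second.

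(d) By Eq. (S3) and symmetry,
$$\|T_i^{\rm wide}\|_2^2\le8\sum_{|I|>\ell}\pi_d(I)\sum_{|I'|\ge|I|}\pi_d(I')D^{-|I\cup I'|}.$$
Fix $I$ of width $w\le d$. Intervals $I'$ disjoint from $I$ contribute at most $D^{-2w}$ to the inner sum.

Suppose instead that $I'$ meets $I$ and $|I\cup I'|=w+j$. Then $|I\setminus I'|\le|I'\setminus I|=j$, so each end of $I'$ is within $j$ blocks of the corresponding end of $I$. There are at most $(2j+1)^2$ such intervals. By Lemma 5(c), the inner sum is at most
$$D^{-2w}+\frac Cd\sum_{j\ge0}(2j+1)^2D^{-w-j}\le\frac{CD^{-w}}w.$$
Summing over all parameters with Lemma 5(a) gives $\|T^{\rm wide}\|_2^2\le Cr\sum_{w>\ell}D^{-w}/w$, as required. ∎

Let $\ell_*$ be the largest integer with $\ell_*D^{\ell_*}\le M$. Then $M\le2D\ell_*D^{\ell_*}$ and $\ell_*/v=\Lambda(M)+O(1)$. With $\ell=\ell_*$, Lemma 6 gives
$$\mathrm{Tr}\,T^{\rm nar}=r\Lambda(M)+O(r),\qquad \|T-T^{\rm nar}\|_2^2\le Cr/M. \tag{S8}$$

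**Lemma 7.** *For a product state and $\ell=\ell_*$, there is an operator $0\preceq A\preceq T^{\rm nar}$ with*
$$\operatorname{rank}A\le C_1rM,\qquad \mathrm{Tr}[T^{\rm nar}-A]\le Cr,$$
*where $C_1\ge1$ depends only on $m$.*

*Proof.* For $w\le\ell$ put $b_w=\ell D^{(\ell-w)/2}$. A pair $(d,I)$ determines the value of $X_d$. Let $A$ retain those terms of $T^{\rm nar}$ for which $|X_d|^2\le b_{|I|}$.

At width $w$, this allows $O(\sqrt{b_w})$ values of $d$ and $O(\sqrt{b_w})$ centers. Each layer has $r$ parameters, so Eq. (S4) gives
$$\operatorname{rank}A\le Cr\sum_{w\le\ell}b_wD^w\le Cr\ell D^\ell\le CrM.$$
By Markov's inequality and Lemma 5(b), the discarded trace is at most
$$r\sum_{w\le\ell}\frac{Cw}{b_w}\le Cr\sum_{w\le\ell}D^{-(\ell-w)/2}\le Cr.\qquad∎$$

### B. Case (1): arbitrary initial states

Take $M=J/r$ and $\ell=\ell_*$. Equations (S1) and (S8) give
$$S(J)\le r\Lambda(M)+Cr+\sqrt{J\cdot Cr/M}=r\Lambda(M)+O(r).$$

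### C. Case (2): product states

Put $M=J/r$ and $M'=M/C_1$. If $M'\ge D$, Lemma 7 applied at $M'$ gives $A\preceq T$ of rank at most $J$. Hence
$$S(J)\ge\mathrm{Tr}A\ge r\Lambda(M')-Cr\ge r\Lambda(M)-Cr.$$
If $M'<D$, then $\Lambda(M)=O(1)$ and this bound is trivial. Together with case (1), this proves the formula for $S(J)$.

If $\lfloor J/2\rfloor\ge Dr$, the formula gives $(J/2)\mu_J\le S(J)-S(\lfloor J/2\rfloor)\le Cr$. Otherwise $J\mu_J\le S(J)\le Cr$.

For the lower bound on $\mu_J$, note that for $a\ge1$,
$$\Lambda(aM)-\Lambda(M)\ge\frac{\log a-\log(1+\log a)}{mv}.$$
So for a large constant integer $a$ we have $aJ\mu_J\ge S(aJ)-S(J)\ge r$, provided the formula holds at $aJ$. Since $aM\le M^{1+\log a}$, dividing $c_0$ by $1+\log a$ ensures this. ∎

## V. Proof of Theorem 3

In cases (1) and (2) we apply Lemma 1(c), with $k''$ the sum of the terms in layers $d>d_0$. There are at least $p/2$ such terms, and Lemma 6(b) gives $\mathbb E\,k''(x,x')^2=\|T^{\rm deep}\|_2^2\le Cr/M$. Consequently, for $T=F+H$ with $F,H\succeq0$,
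$$\|H\|\le C/M\ \text{ and }\ \mathrm{Tr}[TH]\le Cr/M\quad\Longrightarrow\quad\mathcal V(N)\le\mathrm{Tr}F+O(r). \tag{S9}$$

### A. Case (1): arbitrary initial states

Take $\ell=\lceil\log_DM\rceil$, $F=T^{\rm nar}$ and $H=T^{\rm wide}+T^{\rm deep}$. Lemma 6(b,c) gives $\|H\|\le C/M$ and $\mathrm{Tr}[TH]\le\sum_i\|H_i\|\le Cr/M$. By Eq. (S9) and Lemma 6(a),
$$\mathcal V(N)\le\frac{r\log M}{mv}+O(r).$$
Divide by $p=rL$.

### B. Case (2): product states

Take $\ell=\ell_*$ and the operator $A$ of Lemma 7. Lemma 1(b) and Eq. (S8) give
$$\mathcal V(N)\ge\mathrm{Tr}A-C_1r\ge r\Lambda(M)-Cr. \tag{S10}$$

For the upper bound, put $R=T^{\rm nar}-A$, and let $R_1$ be the part of $R$ belonging to its $\lceil rM\rceil$ largest eigenvalues. Since $\mathrm{Tr}R\le Cr$,
$$\|R-R_1\|_2^2\le\|R-R_1\|\,\mathrm{Tr}R\le\frac{(\mathrm{Tr}R)^2}{rM}\le\frac{Cr}M.$$
Put $J=\operatorname{rank}A+\lceil rM\rceil$, so that $J=\Theta(rM)$. The operator $A+R_1$ has rank at most $J$. By the Eckart–Young theorem and Eq. (S8),
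$$\sum_{j>J}\mu_j^2\le\|T-A-R_1\|_2^2\le Cr/M.$$
In particular $J\mu_{2J}^2\le Cr/M$, so $\mu_{2J}\le C/M$.

Now let $F$ be the part of $T$ belonging to its $2J$ largest eigenvalues, and put $H=T-F$. Then $\|H\|\le C/M$ and $\mathrm{Tr}[TH]=\sum_{j>2J}\mu_j^2\le Cr/M$. Equations (S9), (S1) and (S8) give
$$\mathcal V(N)\le S(2J)+O(r)\le r\Lambda(M)+O(r).$$
This proves Eq. (3).

It remains to describe the classical learner. Absorb the preparation of the product state into the first layer. This preserves the kernel and both assumptions, so we may take $\psi=|0^n\rangle$. Each $P\psi$ is then a computational basis vector times $\pm1$ or $\pm\mathrm i$. By Lemma 2, $T_i$ is diagonal in the real basis $\{|z\rangle,\mathrm i|z\rangle\}$. Its eigenvalues are probabilities of events under $q_i$. The corresponding functions $e_j$ are the normalized real and imaginary parts of $\langle z|\tilde B_{x,i}|0^n\rangle$.

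Use the estimator (S2) on all eigenvalues above $1/M$ from layers $d\le d_0$. The operator $A$ is dominated by the part of $T$ from these layers, so this estimator attains Eq. (S10).

Each light cone involved has Hilbert space dimension at most $D^{d_0}=M^{O(1)}$. The law $q_i$ and the amplitudes for one input can thus be computed directly in $M^{O(1)}$ operations. There are at most $p\le N$ parameters and $N$ training inputs, so training and prediction take $N^{O(1)}$ operations.

### C. Case (3): all sample sizes

Since $L\le\kappa$, Eq. (S5) holds in every layer. Let $F$ be the part of $T$ with $|I|\le\ell$, now taken over all $L$ layers.

For the upper bound, take $\ell=\lceil\log_D(LM)\rceil$. Then $N\|T-F\|\le2ND^{-\ell}\le2r$. Lemma 1(a), Eq. (S1) and Lemma 5(a) give
$$\frac{\mathcal V(N)}p\le\frac{\log M+\log L+C}{mvL}.$$
Together with $\mathcal V(N)\le p$, this proves the upper bound.

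For a product state, take $\ell=\log_D(M/L^3)$. By Eq. (S4), $\operatorname{rank}F\le2pL^2D^\ell=2pM/L$. Lemma 1(b) gives
$$\frac{\mathcal V(N)}p\ge\frac1L\sum_{d\le L}\Pr[w_d\le\ell]-\frac2L.$$
Put $d_*=\min\{L,(\ell-1)/v\}$. For $1\le d\le d_*$, Eq. (S7) gives $\Pr[w_d>\ell]\le e^{-v^2(d_*-d)^2/(2L)}$, and these bounds sum to $O(\sqrt L)$. Hence $\mathcal V(N)/p\ge d_*/L-C/\sqrt L$, which also holds trivially if $d_*<1$. Finally,
$$d_*\ge\min\Big\{L,\frac{\log M}{mv}\Big\}-C\log L.\qquad∎$$

## References

1. V. Havlíček et al., Supervised learning with quantum-enhanced feature spaces, *Nature* **567**, 209 (2019).
2. H.-Y. Huang et al., Power of data in quantum machine learning, *Nat. Commun.* **12**, 2631 (2021).
3. J. M. Kübler, S. Buchholz and B. Schölkopf, The inductive bias of quantum kernels, *NeurIPS* (2021).
4. S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, Exponential concentration in quantum kernel methods, *Nat. Commun.* **15**, 5200 (2024).
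5. Y. Suzuki, H. Kawaguchi and N. Yamamoto, Quantum Fisher kernel for mitigating the vanishing similarity issue, arXiv:2210.16581.
6. A. Canatar, E. Peters, C. Pehlevan, S. M. Wild and R. Shaydulin, Bandwidth enables generalization in quantum kernel models, arXiv:2206.06686.
7. S. Shin, R. Sweke and H. Jeong, New perspectives on quantum kernels through the lens of entangled tensor kernels, arXiv:2503.20683.
8. J. Xu et al., Spectral diagnostics and covariance consistency in quantum-kernel Gaussian processes, arXiv:2605.30952.
9. P. Sollich, Learning curves for Gaussian processes, *NIPS* (1998).
10. Y. Suzuki and M. Li, Effect of alternating layered ansatzes on trainability of projected quantum kernel, arXiv:2310.00361.
11. E. Gil-Fuster, J. Eisert and V. Dunjko, On the expressivity of embedding quantum kernels, arXiv:2309.14419.
12. J. Tanner, C.-F. Kam and J. Wang, Non-variational supervised quantum kernel methods: a review, arXiv:2604.07896.
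13. A. W. Harrow and R. A. Low, Random quantum circuits are approximate 2-designs, *Commun. Math. Phys.* **291**, 257 (2009).
14. A. Nahum, S. Vijay and J. Haah, Operator spreading in random unitary circuits, *Phys. Rev. X* **8**, 021014 (2018).
15. C. W. von Keyserlingk, T. Rakovszky, F. Pollmann and S. L. Sondhi, Operator hydrodynamics, OTOCs, and entanglement growth in systems without conservation laws, *Phys. Rev. X* **8**, 021013 (2018).
16. A. Nahum, S. Roy, S. Vijay and T. Zhou, Real-time correlators in chaotic quantum many-body systems, arXiv:2205.11544.
17. C. A. Micchelli and G. Wahba, Design problems for optimal surface interpolation, in *Approximation Theory and Applications* (Academic Press, 1981).
18. T. Liang and A. Rakhlin, Just interpolate: kernel "ridgeless" regression can generalize, *Ann. Statist.* **48**, 1329 (2020).
19. P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler, Benign overfitting in linear regression, *PNAS* **117**, 30063 (2020).
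20. M. Cerezo et al., Does provable absence of barren plateaus imply classical simulability?, arXiv:2312.09121.
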